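# Beyond Center Dominance: The Exact Price of Neuron Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed random weights can make independently trained networks agree neuron by neuron, so that they can be merged without alignment. Bürgin et al. (2026) explain this when the fixed weights dominate the trained ones, and posit that such agreement is paid for in feature learning. We determine this price for all symmetry breaking mechanisms and training algorithms at once.

Suppose that runs observe the same $m$ Gaussian features through independent noise, at signal-to-noise ratio $o(\log m)$. Let $\varphi$ be the angle between a trained layer and the features, and $\omega$ the angle between the layer and its mean over runs. On isotropic $k$-dimensional inputs, we prove
$$\varphi+\omega\ \ge\ \arcsin m^{-1/k}-o(1).$$
For a general input covariance, $m^{-2/k}$ is replaced by the distortion-rate function at rate $\log m$. Whenever the features can be estimated up to permutation, Gaussian centers with weight decay attain every point of this frontier.

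We also find the best possible unaligned loss barrier for ReLU students that are $\chi$ times wider than their teacher. In the same noise regime it is $\Theta(1/(\chi\log 2\chi))$, and it is attained without symmetry breaking.

## 1 Introduction

Two training runs can learn nearly the same features and store them in different neurons. Averaging their weights then mixes unrelated features. For this reason, linear mode connectivity (LMC; Frankle et al., 2020) is usually sought after aligning the hidden units (Entezari et al., 2022; Ainsworth et al., 2023).

Symmetry breaking aims to make alignment unnecessary by giving each neuron a fixed identity (Lim et al., 2024; Ziyin et al., 2025). Bürgin et al. (2026) analyze it through effective weights $\mathbf F+\mathbf D\odot W$, in which only $W$ is trained. Their guarantees concern the *center-dominated regime*, where the trained part is small relative to the centers $\mathbf F$. There, reassigning features is expensive and representations interpolate almost linearly.

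Such a layer stays close to random features, and Bürgin et al. (§4.5) posit a general tradeoff between identifiability and feature learning. Their hardness theorem assumes that the trained part is small. It leaves open whether a sharper analysis or a better mechanism could provide both properties. We ask:

> How much feature learning must *any* mechanism give up to make neurons identifiable, and how small can it make the unaligned barrier?

**Our Contributions.** We answer both questions for Gaussian features observed with independent noise.

- The reproducible part of a trained layer is asymptotically no closer to the features than centers drawn before seeing any data (Thm. 4.2).
- This yields an exact frontier between identifiability and feature learning for every input covariance (Thms. 4.3 and 4.4). On $k$-dimensional isotropic inputs, both are fully achievable only if $k=o(\log m)$.
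- For ReLU teacher-student regression, we give matching bounds on the unaligned barrier over all learners (Thm. 5.1). Symmetry breaking improves the optimal barrier by at most a constant factor.

## 2 Related Work

**Linear Mode Connectivity.** Ferbach et al. (2024) relate aligned LMC to Wasserstein convergence of empirical neuron distributions. Zhan et al. (2025) study aligned barriers for ReLU teachers and students with unit output weights, under an assumed distribution on the minimizers. Ito et al. (2026) observe that width alone reduces unaligned barriers, partly because the active neurons of two runs overlap little. Our barrier construction builds on that effect. Unlike these works, our lower bounds range over all training procedures.

**Canonicalization and Replicability.** Dym et al. (2024) prove that point sets in dimension at least two have no continuous canonical ordering. This obstruction concerns exceptional configurations and does not bound typical disagreement. Our protocol of a shared seed and independent data is that of replicable learning (Impagliazzo et al., 2022), which Hopkins et al. (2024) connect to isoperimetry.

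**Techniques.** Lemma 4.1 uses the expansion of small sets, as do bounds on common randomness (Bogdanov and Mossel, 2011). Its conclusion resembles the multiple-valley phenomenon (Chatterjee, 2014). Lemma A.1 is an average-radius packing estimate in the spirit of Blinovsky (1999). Thm. 4.4 combines classical random coding (Cover and Thomas, 2006) with matching to a fixed reference, as in linear optimal transport (Wang et al., 2013).

## 3 Preliminaries

Logarithms are natural, and $c,C>0$ denote absolute constants. Limits are taken as $m\to\infty$, and the dimension and covariance may vary with $m$.

### 3.1 Layers and Input Geometry

Let the input have second moment $\Sigma\in\mathbb R^{d\times d}$, with eigenvalues $s_\ell$ summing to one. Then $\|a\|_\Sigma^2=a^\top\Sigma a$ is the mean squared preactivation of a neuron. For layers $A,B\in\mathbb R^{m\times d}$ with rows $a_i,b_i$, set
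$$\langle A,B\rangle=\frac1m\sum_i a_i^\top\Sigma b_i,\qquad |A|^2=\langle A,A\rangle .$$
Trained weights are considered modulo $\ker\Sigma$. We write $\pi A$ for the layer with rows $a_{\pi(i)}$.

The Gaussian *distortion-rate function* is
$$\mathcal D_\Sigma(R)=\sum_\ell\min(s_\ell,\theta),\qquad\text{where }\theta\text{ solves }\ \frac12\sum_\ell\log_+\frac{s_\ell}{\theta}=R. \tag{1}$$
Since $\log_+u\le u/e$, we have $\theta R\le 1/(2e)$. We abbreviate $\mathcal D=\mathcal D_\Sigma(\log m)$. For inputs that are isotropic on a $k$-dimensional subspace, $\mathcal D=m^{-2/k}$.

### 3.2 Setup and Assumptions

The *features* $z_1,\dots,z_m$ are the rows of a standard Gaussian matrix $Z\in\mathbb R^{m\times d}$. A run observes $Y\sim P_Z$. Let $\mathsf H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L^2}$ be the Hellinger distance, and let $\mathcal T$ be the space of matrices whose rows add up to the zero vector.

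**Assumption 3.1 (Unordered, noisy observations).** We have $P_{\pi Z}=P_Z$ for all $\pi$. The map $Z\mapsto P_Z$ is Lipschitz for $\mathsf H$, with any finite constant. For almost every $Z$ and all $V\in\mathcal T$,
$$\limsup_{t\to0}\frac{\mathsf H(P_{Z+tV},P_Z)}{|t|}\le\tfrac12\sqrt{\kappa(Z)}\,\|V\|_F .$$
We call $\kappa=\mathbb E\,\kappa(Z)$ the *signal-to-noise ratio*.

For regular models, the last condition bounds the Fisher information on $\mathcal T$ by $\kappa(Z)$.

**Example 3.2.**

(a) A run finds the unordered rows of $Z+\kappa^{-1/2}G$, where $G$ is fresh standard Gaussian noise.

(b) A run receives $n$ noisy labels from the ReLU teacher of §5. Then $\kappa\le Cn/(mk)$ by Lemma B.1.

A *learner* is any measurable rule that maps $Y$, private randomness, and a *shared seed* $S$ independent of $Z$ to effective weights. The seed may contain $\mathbf F$, $\mathbf D$ and a common initialization. Two *runs* $A,B$ share $Z$ and $S$ and are otherwise independent.

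Some independent noise is necessary for a lower bound, since deterministic runs on identical data agree trivially. The model also excludes shared pretraining on the task, which would make $S$ depend on $Z$.

## 4 Neuron Identifiability

Throughout this section, Assumption 3.1 holds and layers are rescaled so that $|A|=1$. Define the *feature angle* $\varphi\in[0,\pi]$ and the *identity angle* $\omega\in[0,\pi/2]$ by
$$\cos\varphi=\mathbb E\max_\pi\langle A,\pi Z\rangle,\qquad \cos^2\omega=\mathbb E\langle A,B\rangle .$$
Thus $\varphi$ measures feature recovery after alignment. The quantity $\cos^2\omega$ is a preactivation version of the activation matching objective at the identity permutation.

### 4.1 Effective Centers

Every learner has *effective centers* $\bar A=\mathbb E[A\mid Z,S]$, and $\mathbb E|\bar A|^2=\cos^2\omega$. Unlike $\mathbf F$, these centers may adapt to the task. The next lemma limits this adaptation: a smooth rule that ignores the order of the features cannot single one out.

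**Lemma 4.1 (No feature stands out).** Let $m\ge2$, and let $h_1,\dots,h_m$ be Lipschitz functions of $Z$ with $h_j(\pi Z)=h_{\pi(j)}(Z)$. Suppose that their gradients along $\mathcal T$ have norm at most $L(Z)$ almost everywhere. Let $\bar h_N$ be the mean of the $N$ largest values, where $N\le\sqrt m$. Then
$$\Big\|\max_jh_j-\bar h_N\Big\|_{L^2}\le\frac{4\log N}{\sqrt{\log m}}\,\|L\|_{L^2}.$$

An effective center that is unusually close to one feature must therefore be unusually close to many. A packing estimate rules this out.

**Theorem 4.2 (Effective centers are no better than random features).** Suppose that $\delta:=\sqrt{(1+\kappa)/\log m}\le1/2$. For every learner and every $t\in[0,1]$,
$$\Big(\mathbb E\min_\pi|\pi Z-t\bar A|^2\Big)^{1/2}\ge\sqrt{\mathcal D}-C\delta\log(1/\delta).$$

The proofs are in §A.1 and §A.2. Suitably scaled Gaussian centers reach distance $\sqrt{\mathcal D}+o(1)$ with no data at all, by (4) below.

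### 4.2 Identifiability vs. Feature Learning

Set $\Theta_m=\arcsin\sqrt{\mathcal D}$.

**Theorem 4.3 (Price of identifiability).** With $\delta\le 1/2$ as above, every learner satisfies
$$\sin\min\{\varphi+\omega,\ \pi/2\}\ge\sqrt{\mathcal D}-C\delta\log(1/\delta).$$
In particular, $\varphi+\omega\ge\Theta_m-o(1)$ whenever $\kappa=o(\log m)$.

**Theorem 4.4 (Gaussian centers are optimal).** Suppose that an estimator $\hat Z(Y)$ satisfies $\min_\pi|\hat Z-\pi Z|\to0$ in probability. There are centers $\mathbf F$ with i.i.d. Gaussian rows such that the following holds. For every sequence $\omega_m\in[0,\Theta_m]$, there is a weight decay $\gamma\in[0,\infty]$ for which the rescaled layer $\mathbf F+W$, with
$$W\in\arg\min_W\Big\{\min_\pi|\mathbf F+W-\pi\hat Z|^2+\gamma|W|^2\Big\}, \tag{2}$$
satisfies $\omega\le\omega_m+o(1)$ and $\varphi\le\Theta_m-\omega_m+o(1)$. The values $\gamma=0,\infty$ are understood as limits.

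The proofs are in §A.3 and §A.4. In Example 3.2(a) with $1\ll\kappa\ll\log m$, the frontier is thus exactly the line $\varphi+\omega=\Theta_m$.

For isotropic inputs on a $k$-dimensional subspace, $\mathbf F$ can be taken with i.i.d. entries. The penalty in (2) is then proportional to the squared realization cost of Bürgin et al. with $\mathbf D=\mathbf 1\mathbf 1^\top$. No choice of masks, centers or optimizer improves on this mechanism asymptotically.

At full feature recovery, the best unaligned correlation is
$$\cos^2\omega=1-m^{-2/k}+o(1).$$
The factor $m^{-2/k}$ also governs the center gap of Bürgin et al. (Thm. 4.6), where values near one favor identifiability. Once the features have to be learned, those values are the worst case. Indeed, for $k\gg\log m$ the frontier reads
$$\text{unaligned correlation}+(\text{feature correlation})^2\le1+o(1).$$

## 5 Linear Mode Connectivity

A wide network might achieve LMC without identifiable neurons. We therefore bound the loss directly and allow overparameterization.

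Let $x\sim\mathcal N(0,I_k)$, and let $\psi_a(x)=\mathrm{ReLU}(a^\top x)-\mathbb E\,\mathrm{ReLU}(a^\top x)$ be a centered ReLU neuron. For a matrix $A$ with any number of rows, set
$$f_A=m^{-1/2}\sum_i\psi_{a_i}.$$
The teacher is $f_*=f_{Z/\sqrt k}$ with $Z\in\mathbb R^{m\times k}$. Each run receives $n$ independent pairs $(x,f_*(x)+\varepsilon)$ with independent noise $\varepsilon\sim\mathcal N(0,1)$, and outputs $M=\chi m$ neurons. Define the excess loss and the path loss by
$$\mathcal L(A)=\|f_A-f_*\|_{L^2}^2,\qquad \mathcal P=\sup_{\lambda\in[0,1]}\mathbb E\,\mathcal L\big((1-\lambda)A+\lambda B\big).$$
Up to $o(1)$, $\mathcal P$ is the barrier of the expected loss whenever $\mathbb E\mathcal L(A)\to0$.

**Theorem 5.1 (Optimal unaligned barrier).** Fix an integer $\chi\ge1$, and let $m\to\infty$ with $m\le k$.

(i) If $n=o(mk\log m)$, then every learner satisfies
$$\liminf\mathcal P\ge\frac{c}{\chi\log 2\chi}.$$

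(ii) If $n/(mk)\to\infty$, then some learner with no shared seed satisfies $\mathbb E\mathcal L(A)\to0$ and
$$\limsup\mathcal P\le\frac{C}{\chi\log 2\chi}.$$

The proof is in Appendix B. The chord deviation bound of Bürgin et al. (Thm. 5.1) vanishes as the centers become dominant. Part (i) shows that no extension of it can give vanishing loss and vanishing barrier together in this regime, which includes every fixed number of samples per parameter.

The logarithm comes from using several scales. Placing each feature in one random neuron causes collisions at rate $1/\chi$. The learner in (ii) first splits each feature into pieces with norms proportional to $1,\frac12,\frac13,\dots$. A collision then costs only the smaller of the two pieces.

## 6 Conclusion

For Gaussian features at signal-to-noise ratio $o(\log m)$, a neuron's identity fixes its feature only as accurately as a code of rate $\log m$ would. This proves the tradeoff posited by Bürgin et al. in this model, and shows that fixed Gaussian centers already achieve the best tradeoff.

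Our results rely on features of equal prior importance and on independent noise across runs. The barrier theorem assumes fixed output weights, and its optimal learner is not claimed to be efficient. Deep networks and trainable output weights are not covered.

## References

- Ainsworth, S., Hayase, J., Srinivasa, S. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.
- Blinovsky, V. Multiple packing of the Euclidean sphere. IEEE Trans. Inf. Theory, 1999.
- Bogdanov, A., Mossel, E. On extracting common random bits from correlated sources. IEEE Trans. Inf. Theory, 2011.
- Bürgin, V., Herbst, D., Lin, Y.-W. E., Jegelka, S. Beyond structural symmetries: Linear mode connectivity via neuron identifiability. ICML, 2026. arXiv:2606.04754.
- Chatterjee, S. *Superconcentration and Related Topics*. Springer, 2014.
- Cho, Y., Saul, L. Kernel methods for deep learning. NeurIPS, 2009.
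- Cover, T., Thomas, J. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Dym, N., Lawrence, H., Siegel, J. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
- Entezari, R., Sedghi, H., Saukh, O., Neyshabur, B. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.
- Ferbach, D., Goujaud, B., Gidel, G., Dieuleveut, A. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.
- Frankle, J., Dziugaite, G. K., Roy, D., Carbin, M. Linear mode connectivity and the lottery ticket hypothesis. ICML, 2020.
- Gross, L. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.
- Hoeffding, W. A combinatorial central limit theorem. Ann. Math. Statist., 1951.
- Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., Ye, C. Replicability in high dimensional statistics. FOCS, 2024.
- Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J. Reproducibility in learning. STOC, 2022.
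- Ito, A., Yamada, M., Chijiwa, D., Kumagai, A. Do we really need permutations? Impact of model width on linear mode connectivity. ICLR, 2026.
- Lim, D., Putterman, T., Walters, R., Maron, H., Jegelka, S. The empirical impact of neural parameter symmetries, or lack thereof. NeurIPS, 2024.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, W., Slepčev, D., Basu, S., Ozolek, J., Rohde, G. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. IJCV, 2013.
- Zhan, K., Li, P., Wu, L. Analyzing the role of permutation invariance in linear mode connectivity. arXiv:2503.06001, 2025.
- Ziyin, L., Xu, Y., Chuang, I. Remove symmetries to control model expressivity and improve optimization. ICLR, 2025.

## A Neuron Identifiability (§4)

For a Lipschitz function $\phi$ of a standard Gaussian vector, we use the Poincaré and logarithmic Sobolev inequalities (Gross, 1975):
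$$\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2,\qquad \operatorname{Ent}(\phi^2):=\mathbb E\Big[\phi^2\log\frac{\phi^2}{\mathbb E\phi^2}\Big]\le2\,\mathbb E\|\nabla\phi\|^2 .$$
Both extend to locally Lipschitz functions with square-integrable gradient.

For a bounded vector-valued $g$, factoring $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$ and applying Cauchy–Schwarz gives
$$\|\mathbb E_Pg-\mathbb E_Qg\|\le\mathsf H(P,Q)\big(\|g\|_{L^2(P)}+\|g\|_{L^2(Q)}\big). \tag{3}$$
We absorb private randomness into $Y$, which does not change $\mathsf H$.

### A.1 Proof of Lemma 4.1

Let $h_{(1)}\ge h_{(2)}\ge\dots$ be the ordered values. Fix $1\le r<N$ and put $\phi_j=(h_j-h_{(r+1)})_+$. At most $r$ of the $\phi_j$ are nonzero. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence
$$\sum_j\|\nabla_{\mathcal T}\phi_j\|^2\le4rL^2\quad\text{a.e.}$$

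Condition on the mean row of $Z$. The remaining component is standard Gaussian in $\mathcal T$, and the conditional law of $Z$ is permutation invariant. By equivariance, each event $\{\phi_j\ne0\}$ has conditional probability at most $r/m$. Jensen's inequality on this event gives, conditionally,
$$\operatorname{Ent}(\phi_j^2)\ge\log(m/r)\,\mathbb E\phi_j^2 .$$
Apply the logarithmic Sobolev inequality, sum over $j$, and remove the conditioning. Since $\log(m/r)\ge\frac12\log m$,
$$\mathbb E\,\frac1r\sum_j\phi_j^2\le\frac{16\,\mathbb EL^2}{\log m}.$$
Finally,
$$\bar h_r-\bar h_{r+1}=\frac1{r+1}\cdot\frac1r\sum_j\phi_j\le\frac1{r+1}\Big(\frac1r\sum_j\phi_j^2\Big)^{1/2}.$$
Take $L^2$ norms and sum over $r<N$, using $\sum_{r<N}(r+1)^{-1}\le\log N$. ∎

### A.2 Proof of Theorem 4.2

Work in an eigenbasis of $\Sigma$. Let $\theta$ be given by (1) at $R=\log m$, and let $\Delta=\operatorname{Diag}(\min(s_\ell,\theta))$, so that $\mathbb E\|z_j\|_\Delta^2=\mathcal D$. For $J\subseteq[m]$, set
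$$Q_J=\sup_{a}\sum_{j\in J}\big(\|z_j\|_\Delta^2-\|z_j-a\|_\Sigma^2\big),\qquad Q_\emptyset=0 .$$

**Lemma A.1 (Packing).** For $2\le N\le\sqrt m$, we have $\mathbb E\max_{|J|\le N}Q_J\le6\log N$.

*Proof.* Let $|J|=r\ge1$. The supremum is attained at the mean $\bar z_J$, so
$$Q_J=r\|\bar z_J\|_\Delta^2-\sum_{j\in J}\|z_j-\bar z_J\|_{\Sigma-\Delta}^2 .$$
The two terms are independent weighted sums of chi-squared variables. For $\tau=(1-1/N)/(2\theta)$,
$$\mathbb Ee^{\tau Q_J}=\prod_\ell(1-2\tau\Delta_{\ell\ell})^{-1/2}\big(1+2\tau(s_\ell-\Delta_{\ell\ell})\big)^{-(r-1)/2}.$$
Convexity and concavity, respectively, give
$$-\log\big(1-(1-\tfrac1N)u\big)\le u\log N\quad(0\le u\le1),$$
$$\log\big(1+(1-\tfrac1N)u\big)\ge(1-\tfrac1N)\log(1+u)\quad(u\ge0).$$
With (1), we obtain for $r\le N$
$$\mathbb Ee^{\tau Q_J}\le N^{\mathcal D/(2\theta)}m^{-(r-1)(1-1/N)}\le N^{1/(2\theta)}m^{2-r}.$$
The last bound also holds for $r=0$. There are at most $m^r/r!$ sets of size $r$, so
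$$\sum_{|J|\le N}\mathbb Ee^{\tau Q_J}\le e\,m^2N^{1/(2\theta)}.$$
Jensen's inequality, $1/\tau\le4\theta$ and $\theta\log m\le1/(2e)$ now yield
$$\mathbb E\max_JQ_J\le12\,\theta\log m+2\log N\le6\log N. \qquad∎$$

**Step 1: Scores.** Fix the seed and a neuron $i$. The center $\bar a_i(Z)$ is permutation invariant. Since $\|a_i\|_\Sigma\le\sqrt m$, (3) shows that $\bar a_i$ is Lipschitz and that $v_i^2=\mathbb E[\|a_i\|_\Sigma^2\mid Z,S]$ is continuous in $Z$. By (3) again, the derivative of $\bar a_i$ along a unit vector of $\mathcal T$ has $\Sigma$-norm at most $\sqrt{\kappa(Z)}\,v_i$.

Because $\Delta\preceq\Sigma\preceq I$, Lemma 4.1 applies to
$$h_j=\|z_j\|_\Delta-\|z_j-t\bar a_i\|_\Sigma,\qquad\text{with }L=2+\sqrt{\kappa(Z)}\,v_i .$$

**Step 2: The largest score is small.** If $h_j>0$, then $h_j^2\le\|z_j\|_\Delta^2-\|z_j-t\bar a_i\|_\Sigma^2$. Summing over the positive scores among the top $N$ gives
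$$(\bar h_N)_+^2\le\frac1N\max_{|J|\le N}Q_J .$$
Let $u_i=(\max_jh_j)_+$. Combine the two lemmas, and average over $i$ and $S$ using $\frac1m\sum_iv_i^2=1$:
$$\Big(\mathbb E\,\frac1m\sum_iu_i^2\Big)^{1/2}\le\frac{4(2+\sqrt\kappa)\log N}{\sqrt{\log m}}+\sqrt{\frac{6\log N}N}.$$
Take $N=\lceil\delta^{-2}\rceil$. Since $\delta\le1/2$, we have $4\le N\le1+\log m\le\sqrt m$. The right side is then at most $C\delta\log(1/\delta)$.

**Step 3: Matching.** For every permutation $\pi$,
$$\|z_{\pi(i)}\|_\Delta\le\|z_{\pi(i)}-t\bar a_i\|_\Sigma+u_i .$$
The mean square of the left side over $i$ does not depend on $\pi$ and has expectation $\mathcal D$. Choose the minimizing $\pi$ and apply Minkowski's inequality. ∎

### A.3 Proof of Theorem 4.3

Let $Z^*$ be the permutation of $Z$ best aligned with $A$. For the inner product $\mathbb E\langle\cdot,\cdot\rangle$, both $A$ and $Z^*$ are unit vectors, at angle $\varphi$. The conditional expectation $\bar A$ is an orthogonal projection of $A$ with norm $\cos\omega$.

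We may assume $\alpha:=\varphi+\omega<\pi/2$. Then $\bar A$ makes angle $\omega$ with $A$, and hence angle at most $\alpha$ with $Z^*$. For $t=\cos\alpha/\cos\omega\in[0,1]$,
$$\mathbb E|Z^*-t\bar A|^2\le1-2\cos^2\alpha+\cos^2\alpha=\sin^2\alpha .$$
Apply Thm. 4.2. ∎

### A.4 Proof of Theorem 4.4

**Step 1: The centers.** Put $R=\log m$ and $R'=R-2R^{3/4}$. Let $\theta',\mathcal D'$ be given by (1) at rate $R'$. The slope of $\mathcal D_\Sigma$ is $-2\theta$, so
$$0\le\mathcal D'-\mathcal D\le 2R^{3/4}/(eR')=o(1).$$

Let $\rho_\ell=(1-\theta'/s_\ell)_+$, with $\rho_\ell=0$ if $s_\ell=0$. Draw $v\sim\mathcal N(0,\operatorname{Diag}\rho)$, and obtain $z$ by adding independent $\mathcal N(0,I-\operatorname{Diag}\rho)$ noise. Let $Q$ be the joint law of $f=v/\sqrt{1-\mathcal D'}$ and $z$. Then $z$ is standard Gaussian, and
$$\mathbb E\|f\|_\Sigma^2=1,\qquad \mathbb E_Q f^\top\Sigma z=\sqrt{1-\mathcal D'},\qquad \mathbb E\|f\|_\Sigma^4,\ \mathbb E\|z\|_\Sigma^4\le3 .$$
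The rows $f_i$ of $\mathbf F$ are independent copies of $f$, independent of $Z$.

Let $\Lambda$ be the density of $Q$ relative to the product of its marginals. Under $Q$, the variable $\log\Lambda$ has the law of $R'+\frac12\sum_\ell\sqrt{\rho_\ell}\,(g_\ell^2-g_\ell'^2)$, for independent standard Gaussians $g_\ell,g_\ell'$. Its variance is $\sum_\ell\rho_\ell\le2R'$. With $\epsilon=e^{-R^{3/4}}$, Chebyshev's inequality gives
$$Q(\Lambda>\epsilon m)\le2R^{-1/2}.$$

**Step 2: A good matching.** Let $\Pi_{ij}=\Lambda(f_i,z_j)/m$ if this is at most $\epsilon$, and $\Pi_{ij}=0$ otherwise. Then
$$\mathbb E\frac1m\sum_{ij}\Pi_{ij}=1-o(1),\qquad\mathbb E\frac1m\sum_{ij}\Pi_{ij}f_i^\top\Sigma z_j\ge\sqrt{1-\mathcal D'}-o(1).$$
Given $f_i$, the $i$-th row sum has mean at most $1$ and variance at most $\epsilon$. Its expected excess over $1$ is therefore at most $\sqrt\epsilon$. The same holds for columns.

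Scale down the rows, and then the columns, whose sums exceed $1$. Add nonnegative entries to obtain a doubly stochastic matrix $\Pi'$. Then $\mathbb E\frac1m\sum_{ij}|\Pi'_{ij}-\Pi_{ij}|=o(1)$. The fourth moment bounds give
$$\mathbb E\frac1m\sum_{ij}(\Pi_{ij}+\Pi'_{ij})(f_i^\top\Sigma z_j)^2\le6 .$$
By Cauchy–Schwarz, replacing $\Pi$ with $\Pi'$ changes the expected objective by $o(1)$. Since $\Pi'$ is a mixture of permutation matrices,
$$\mathbb E\max_\pi\langle\mathbf F,\pi Z\rangle\ge\cos\Theta_m-o(1). \tag{4}$$

As a function of the underlying standard Gaussians, this maximum has squared gradient at most $(|\mathbf F|^2+|Z|^2)/m$. Its variance is thus at most $2/m$. Also $|\mathbf F|,|Z|\to1$ in probability. Hence the permutation $\hat Z^*$ of $\hat Z$ closest to $\mathbf F$ has norm $1+o_P(1)$ and makes angle at most $\Theta_m+o_P(1)$ with $\mathbf F$.

**Step 3: Weight decay.** The minimizer of (2) is
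$$\mathbf F+W=t\mathbf F+(1-t)\hat Z^*,\qquad t=\gamma/(1+\gamma).$$
For two unit vectors at angle $\Theta$, such a combination splits $\Theta$ into two angles. Both are nondecreasing in $\Theta\in[0,\pi/2]$, and uniformly continuous in $(t,\Theta)\in[0,1]\times[0,3\pi/4]$. Choose $t$ so that at $\Theta=\Theta_m$ the angle to the first vector is $\omega_m$. The rescaled layer $A$ then satisfies
$$\langle A,\mathbf F\rangle\ge\cos\omega_m-o_P(1),\qquad\max_\pi\langle A,\pi Z\rangle\ge\cos(\Theta_m-\omega_m)-o_P(1).$$
Both left sides are bounded in $L^2$, so the bounds hold in expectation. The second bounds $\varphi$. The first bounds $\omega$, because $\mathbb E\langle A,\mathbf F\rangle=\mathbb E\langle\bar A,\mathbf F\rangle\le\cos\omega$. ∎

## B Linear Mode Connectivity (§5)

Let $u_j=z_j/\|z_j\|$, and let $\mathcal G$ be the event
$$\max_{j\ne l}|u_j^\top u_l|\le k^{-1/3},\qquad\max_j\big|\|z_j\|/\sqrt k-1\big|\le k^{-1/3},\qquad\|Z\|_{\rm op}\le3\sqrt k .$$
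Since $m\le k$, standard Gaussian tail bounds (Vershynin, 2018) give $\mathbb P(\mathcal G^c)\le Ck^2e^{-ck^{1/3}}$. We take $m$ large throughout.

If $G$ is a Gram matrix of unit vectors, Schur's inequality bounds the norm of each entrywise power of $G$ by $\|G\|_{\rm op}$. The Taylor coefficients of $\frac2\pi\arcsin$ are nonnegative and sum to one. Applying this function entrywise therefore gives
$$\|\tfrac2\pi\arcsin[G]\|_{\rm op}\le\|G\|_{\rm op}. \tag{5}$$

### B.1 Signal-to-Noise Ratio of the Teacher

**Lemma B.1.** The model of §5 satisfies Assumption 3.1 with $\kappa\le Cn/(mk)$.

*Proof.* Permutation invariance is clear. For Gaussian label noise,
$$\mathsf H(P_Z,P_{Z'})\le\tfrac12\sqrt n\,\|f_{Z/\sqrt k}-f_{Z'/\sqrt k}\|_{L^2}\le\tfrac12\sqrt{n/k}\,\|Z-Z'\|_F .$$
So we may take $\kappa(Z)=n/k$ off $\mathcal G$.

Write $\mathrm{ReLU}(s)=(s+|s|)/2$. Along $V\in\mathcal T$ the linear parts cancel. The $L^2$ derivative of $f_*$ is thus the centered version of
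$$\frac1{2\sqrt{mk}}\sum_j\operatorname{sgn}(u_j^\top x)\,v_j^\top x .$$
Decompose $v_j=\alpha_ju_j+e_j$ with $e_j\perp u_j$, and let $G_{jl}=u_j^\top u_l$. By the Poincaré inequality,
$$\operatorname{Var}\sum_j\alpha_j|u_j^\top x|\le\|G\|_{\rm op}\|\alpha\|^2 .$$
For the remaining part, we use the arc-cosine kernel (Cho and Saul, 2009),
$$\mathbb E|a^\top x||b^\top x|=\tfrac2\pi\|a\|\|b\|\big(\sqrt{1-t^2}+t\arcsin t\big),\qquad t=\cos(a,b).$$
Differentiating once in each argument gives
$$\mathbb E\Big(\sum_j\operatorname{sgn}(u_j^\top x)e_j^\top x\Big)^2=\frac2\pi\sum_{j,l}\arcsin(G_{jl})\,e_j^\top e_l+\frac2\pi\sum_{j\ne l}\frac{(e_j^\top u_l)(e_l^\top u_j)}{\sqrt{1-G_{jl}^2}} .$$
On $\mathcal G$, each of the two terms is at most $\|G\|_{\rm op}\sum_j\|e_j\|^2$. For the first, this is (5). For the second, use $|G_{jl}|\le1/2$, the AM–GM inequality, and $\sum_l(e_j^\top u_l)^2\le\|G\|_{\rm op}\|e_j\|^2$.

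Since $\|G\|_{\rm op}\le C$ on $\mathcal G$, we may take $\kappa(Z)=Cn/(mk)$ there. The claim follows from $m\,\mathbb P(\mathcal G^c)\to0$. ∎

### B.2 Proof of Theorem 5.1(i)

We may assume $\mathbb E\mathcal L(A)\le\epsilon_0$ for a small absolute constant $\epsilon_0$, since otherwise the endpoint already gives the bound.

**Step 1: Testing the loss.** For a student $W$, let $t_{ij}=\cos(w_i,u_j)$, with $t_{ij}=0$ if $w_i=0$. Define
$$X_j(W)=\sum_i\|w_i\|t_{ij}^4,\qquad T_j(W)=\sum_i\|w_i\|t_{ij}^4(1-t_{ij}^2).$$
For the normalized Hermite polynomials $H_p$ with $p\in\{4,6\}$,
$$\mathbb E_x\big[\psi_{w_i}(x)H_p(u_j^\top x)\big]=c_p\|w_i\|t_{ij}^p,\qquad c_p\ne0 .$$
On $\mathcal G$, the functions $H_p(u_j^\top x)$ have Gram matrix $((u_j^\top u_l)^p)$, of norm at most $1+mk^{-4/3}\le2$. For the teacher $W=Z/\sqrt k$, the sums $\sum_i\|w_i\|t_{ij}^p$ equal $1+o(1)$ uniformly in $j$. Bessel's inequality applied to $f_W-f_*$ therefore gives, on $\mathcal G$ and for every $W$,
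$$\frac1m\sum_j\Big[(X_j(W)-1)^2+T_j(W)^2\Big]\le C\mathcal L(W)+o(1). \tag{6}$$

**Step 2: Accurate students specialize.** Say that a neuron has *type* $j$ if its cosine with $u_j$ is at least $0.99$ in absolute value. On $\mathcal G$, a neuron has at most one type. Let $r_i=\|a_i\|$ if $\mathcal G$ holds, $a_i$ has a type, and $\|a_i\|\le4$. Otherwise let $r_i=0$.

On $\mathcal G$, we claim that
$$\sum_{i\text{ of type }j}r_i\ge1-|X_j(A)-1|-51\,T_j(A).$$
If $X_j>2$, the right side is negative. If $X_j\le2$, all neurons of type $j$ have norm at most $4$, and the other neurons contribute at most $51\,T_j$ to $X_j$. This proves the claim. By (6) and Cauchy–Schwarz, for small enough $\epsilon_0$,
$$\mathbb E\sum_ir_i\ge\tfrac34m. \tag{7}$$

**Step 3: Types do not repeat.** Let $\zeta:\mathbb R\to[0,1]$ be $10$-Lipschitz, equal to $0$ on $[-0.8,0.8]$ and to $1$ outside $(-0.9,0.9)$. Fix $i$ and the seed, and set
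$$h_j(Z)=\mathbb E\Big[\zeta\Big(\frac{a_i^\top z_j}{\|a_i\|\sqrt k}\Big)\,\Big|\,Z,S\Big],$$
with $0/0=0$. By (3), Lemma 4.1 applies with $L=10+\sqrt{\kappa(Z)}$.

On $\mathcal G$, at most one of the $m$ integrands is nonzero, so $\sum_jh_j\le1$ and $\bar h_N\le1/N$. Also, $h_j$ bounds the conditional probability that $a_i$ has type $j$. The runs are conditionally independent, so
$$\mathbb P(\mathcal G;\ a_i,b_i\text{ have the same type})\le\mathbb E\Big[\mathbf 1_{\mathcal G}\max_jh_j\Big]\le\frac1N+\frac{4(10+\sqrt\kappa)\log N}{\sqrt{\log m}} .$$
By Lemma B.1, $\kappa=o(\log m)$. Letting $N$ grow slowly makes this bound $o(1)$, uniformly in $i$.

**Step 4: Counting collisions.** For integers $s\ge0$, let $\rho_s=4\cdot2^{-s}$. Say that $a_i$ has *scale* $s$ if $r_i\in(\rho_s/2,\rho_s]$, and likewise for $b_i$. Put
$$q_s=\frac{\rho_s}m\,\mathbb E\,\#\{i:a_i\text{ has scale }s\}.$$
By (7), $\sum_sq_s\ge3/4$. Since $q_s\le\chi\rho_s$, the scales with $\rho_s\le1/(4\chi)$ contribute at most $1/2$. At most $\log_2(32\chi)$ scales remain, so
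$$\sum_sq_s^2\ge\frac1{16\log_2(32\chi)}. \tag{8}$$

Let $n_s$ count the indices $i$ at which $a_i$ and $b_i$ both have scale $s$ but have different types. By conditional independence and Cauchy–Schwarz, the expected number of indices at which both have scale $s$ is at least $(mq_s/\rho_s)^2/M$. Step 3 then gives, uniformly in $s$,
$$\frac{\mathbb En_s}m\ge\frac{q_s^2}{\chi\rho_s^2}-o(1). \tag{9}$$

**Step 5: Each collision costs loss.** Let $W=(A+B)/2$. Consider an index counted by $n_s$, where $a_i$ has type $j$ and $b_i$ has type $l$. On $\mathcal G$, both $|\cos(a_i,u_l)|$ and $|\cos(b_i,u_j)|$ are at most $0.15$. Hence
$$|w_i^\top u_j|,\ |w_i^\top u_l|\ \ge\ \tfrac12(0.495-0.15)\rho_s\ \ge\ \rho_s/6,\qquad\|w_i\|\le\rho_s .$$
Thus $|t_{ij}|,|t_{il}|\ge1/6$. Since $t_{ij}^2+t_{il}^2\le1+k^{-1/3}$, we also have $1-t_{ij}^2\ge1/40$. This index therefore contributes at least $c\rho_s$ to $T_j(W)$.

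All contributions to $T_j(W)$ are nonnegative, so $\sum_jT_j(W)^2\ge c\sum_s\rho_s^2n_s$. Combining (6), (9) and (8), and using $\sum_s\rho_s^2<\infty$,
$$\mathbb E\mathcal L(W)\ge\frac c\chi\sum_sq_s^2-o(1)\ge\frac{c'}{\chi\log2\chi}-o(1). \qquad∎$$

### B.3 Proof of Theorem 5.1(ii)

**Step 1: A consistent estimator of width $m$.** Let
$$\mathcal K=\Big\{A\in\mathbb R^{m\times k}:\ \|A\|_{\rm op}\le3,\ \ \min_j\|a_j\|\ge\tfrac12,\ \ \|A^\top\mathbf 1\|\le2\sqrt m\Big\}.$$
With probability $1-o(1)$, $Z/\sqrt k\in\mathcal K$. In the norm $(\|A\|_F+\|A^\top\mathbf 1\|)/\sqrt m$, the set $\mathcal K$ has radius at most $5$. For $\epsilon=mk/n$, it therefore contains an $\epsilon$-net of size at most $(15/\epsilon)^{mk}=e^{o(n)}$.

For $A,A'\in\mathcal K$ at distance at most $\epsilon$,
$$2\sqrt m\,\nabla_x(f_A-f_{A'})=(A-A')^\top\mathbf 1+(A-A')^\top\operatorname{sgn}(Ax)+A'^\top\big(\operatorname{sgn}(Ax)-\operatorname{sgn}(A'x)\big).$$
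The first two terms have mean square at most $C\epsilon^2m$. For the second, this follows from (5), because $\operatorname{sgn}(Ax)$ has covariance $\frac2\pi\arcsin[G]$, with $G$ the Gram matrix of the row directions. The $j$-th signs differ with probability at most $C\|a_j-a_j'\|$, so the third term has mean square at most $C\epsilon m$. The Poincaré inequality gives $\|f_A-f_{A'}\|_{L^2}^2\le C\epsilon$.

Let $\hat A$ minimize the empirical squared loss over the net. Each $f_A$ with $A\in\mathcal K$ is centered and $3$-Lipschitz. When $Z/\sqrt k\in\mathcal K$, the residuals are therefore uniformly subgaussian. Bernstein's inequality and a union bound show that the empirical loss equals $1+\mathcal L(A)+o_P(1)$ uniformly over the net. Thus $\mathcal L(\hat A)\to0$ in probability. The bound $\mathcal L(\hat A)\le(3+\|Z\|_{\rm op}/\sqrt k)^2$ gives uniform integrability, so $\mathbb E\mathcal L(\hat A)\to0$.

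**Step 2: Harmonic splitting.** Let $K=\lfloor\chi^{1/3}\rfloor$, $\eta=\sum_{s\le K}1/s$, and $p_s=1/(s\eta)$ for $1\le s\le K$. The learner forms the $mK$ rows $p_s\hat a_j$, pads them with zeros to $M$ rows, and orders the rows uniformly at random using private randomness. Since $\sum_sp_s=1$, its output $A$ satisfies $f_A=f_{\hat A}$.

Fix $\lambda$ and set
$$\xi(a,b)=\psi_{(1-\lambda)a+\lambda b}-(1-\lambda)\psi_a-\lambda\psi_b .$$
From $|(s+t)_+-s_+-t_+|\le\min(|s|,|t|)$, we get $\|\xi(a,b)\|_{L^2}\le\min(\|a\|,\|b\|)$.

Condition on the two estimates $\hat A,\hat B$, and let $\tilde a_i,\tilde b_i$ be the padded rows before shuffling. The chord deviation
$$\Xi=f_{(1-\lambda)A+\lambda B}-(1-\lambda)f_A-\lambda f_B$$
has the law of $m^{-1/2}\sum_i\xi(\tilde a_i,\tilde b_{\sigma(i)})$, for a uniform permutation $\sigma$ of $[M]$.

**Step 3: Variance.** For any real array, $\operatorname{Var}\sum_ic_{i\sigma(i)}\le\frac1{M-1}\sum_{i,i'}c_{ii'}^2$ (Hoeffding, 1951). Applying this in an orthonormal basis of $L^2$ gives
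$$\mathbb E_\sigma\|\Xi-\mathbb E_\sigma\Xi\|_{L^2}^2\le\frac{9m}{M-1}\sum_{s,s'}\min(p_s,p_{s'})^2=\frac{9m}{(M-1)\eta^2}\sum_{s\le K}\frac{2s-1}{s^2}\le\frac{36}{\chi\eta}.$$

**Step 4: Mean.** The function
$$\mathbb E_\sigma\Xi=\frac1{M\sqrt m}\sum_{j,l,s,s'}\xi(p_s\hat a_j,p_{s'}\hat b_l)$$
is centered. Its gradient in $x$ has the form $m^{-1/2}(\hat A^\top\alpha+\hat B^\top\beta)$, with $\|\alpha\|_\infty,\|\beta\|_\infty\le mK/M=K/\chi$. The Poincaré inequality gives
$$\|\mathbb E_\sigma\Xi\|_{L^2}^2\le36K^2/\chi^2\le36\chi^{-4/3}.$$

Since $\eta\ge c\log2\chi$, we conclude that, uniformly in $\lambda$,
$$\mathbb E\mathcal L\big((1-\lambda)A+\lambda B\big)\le2\,\mathbb E\|\Xi\|_{L^2}^2+2\,\mathbb E\mathcal L(\hat A)\le\frac C{\chi\log2\chi}+o(1). \qquad∎$$
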